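# Instance optimality for scrambled Fourier measurements in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wojtaszczyk proved that for Gaussian measurements plain $\ell_1$ minimisation recovers any fixed $x\in\mathbb R^N$, with high probability, up to a constant multiple of its best $k$-term error in the Euclidean norm. We prove the same for $d$ random rows of a Fourier or Hadamard matrix whose columns are randomly permuted and signed. The order $k\sim d/\ln N$ is optimal, and the range is $(\ln N)^{14}\le d\le N^{1/2-\epsilon}$. For Hadamard matrices both hypotheses of the Gaussian argument, restricted isometry and the $\ell_1$ quotient property, are false at this order. We also show that every well conditioned matrix with restricted isometry of optimal order $k\ge\ln^6(eN/d)$ gives instance optimality in probability once its columns receive random signs.

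## 1 Introduction

A signal $x\in\mathbb R^N$ is observed through a $d\times N$ matrix $\Phi$, with $d$ much smaller than $N$. The standard decoder is
$$\Delta_1(r)=\operatorname{Argmin}\{\|z\|_1:\ \Phi z=r\}.$$
It is a linear program and has no parameter to tune. If the minimiser is not unique, our statements apply to every minimiser. We compare its error with
$$\sigma_k(x)=\inf\{\|x-z\|_2:\ z\text{ has at most }k\text{ nonzero coordinates}\}.$$

Cohen, Dahmen and DeVore [9] showed that no decoder has error $O(\sigma_k(x))$ for all $x$ unless $d$ is proportional to $N$. They therefore introduced *instance optimality in probability*. For $\Delta_1$ this means that $\Phi$ is random and that, for each fixed $x$,
$$\|x-\Delta_1(\Phi x)\|_2\le C\sigma_k(x)\tag{1}$$
with high probability. Any such scheme needs $d\ge ck\ln(N/k)$, see [12, 20].

Wojtaszczyk [23] proved (1) at this order for Gaussian matrices. He combined the restricted isometry property (RIP) with the *$\ell_1$ quotient property* (LQ): every $r\in\mathbb R^d$ equals $\Phi w$ for some $w$ with $\|w\|_1\le C\sqrt k\|r\|_2$. The method was extended to subgaussian entries in [10], and quotient properties are known for very general matrices with independent columns [14].

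Large problems call for matrices with a fast transform. Already the experiments in [8] used a randomly permuted Fourier matrix, and such scrambled transforms are studied in [11]. For them the method of [23] meets two obstacles.

- As noted at the end of [23], entries of size $O(1/\sqrt d)$ rule out LQ at order $k\sim d/\ln N$.
- A subsampled Hadamard matrix needs about $k\ln k\ln(N/k)$ rows before its kernel is free of $k$-sparse vectors [3]. So RIP fails at this order too.

The known estimates lose something. For $\Delta_1$, Brugiapaglia and Adcock [5] obtain bounds with polylogarithmic factors both in the number of rows and in the error. The RIPless theory [7] uses about $k\ln N$ rows, but it measures the tail of $x$ in $\ell_1$ and tunes the decoder to the noise level. The Euclidean guarantee of [16] needs a specially structured sampling set and its own decoder. Recent universality results such as [24] concern exact recovery.

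Our main result, Theorem 3.2, proves (1) for scrambled Fourier and Hadamard measurements with no logarithmic loss in either place. It also covers every bounded orthonormal basis, in the smaller range $d\le N^{1/4-\epsilon}$, and it allows Gaussian noise of unknown level.

The proof uses a quotient estimate in just one random direction, but with the *sharp* constant. This forces all but a fraction $1/\sqrt{\ln N}$ of the admissible $\ell_1$ mass of the error into a random-looking set of frequencies. On that set the $L_2$ and $L_4$ norms are equivalent, which excludes the concentrated functions responsible for the failure of RIP. Off that set, the factor $1/\sqrt{\ln N}$ pays for the missing logarithm.

The same construction shows that, for well conditioned matrices, an averaged form of LQ follows from RIP. This gives Theorem 3.3, an analogue for $\Delta_1$ of the theorem of Krahmer and Ward [17] that random signs turn RIP into the Johnson–Lindenstrauss property.

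## 2 Preliminaries

We put $L=\ln N$. The vector $x|S$ agrees with $x$ on $S$ and vanishes elsewhere. For a matrix $A$ with columns $A_j$ we write
$$\|r\|_A=\min\{\|w\|_1:\ Aw=r\}.$$
If $AA^*=(N/d)I$, the choice $w=(d/N)A^*r$ gives
$$\|r\|_A\le\sqrt d\,\|r\|_2.\tag{2}$$

Let $\Omega$ be an $N$-point set with the uniform probability $P$. Let $\varphi_1,\dots,\varphi_N$ be a real orthonormal basis of $L_2(P)$ with $|\varphi_j|\le K$, and put $f_h=\sum_jh_j\varphi_j$. We call the basis a *real Fourier system* if $\Omega$ is an abelian group and the basis consists of the functions $\operatorname{Re}\chi+\operatorname{Im}\chi$, with $\chi$ running over the characters. The Hartley and Walsh–Hadamard bases are of this kind.

Choose $\omega_1,\dots,\omega_d\in\Omega$ independently and uniformly, and let
$$A=\big(d^{-1/2}\varphi_j(\omega_i)\big)_{i\le d,\ j\le N}.\tag{3}$$
The *scrambled* matrix is $\Phi=A\Pi$, where $\Pi$ is a uniformly random signed permutation matrix independent of $A$.

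The next two definitions replace RIP and LQ. We abbreviate $[h]=\sqrt{L/d}\,\|h\|_1$.

**Definition 2.1.** *The matrix (3) satisfies the sampling inequalities SI$(B)$ if for all $h\in\mathbb R^N$*
$$\|Ah\|_2\le B\big(\|f_h\|_{L_4}+[h]\big),\tag{S1}$$
$$\|h\|_2\le B\big(\|Ah\|_2+\sqrt L\,[h]\big),\tag{S2}$$
$$\|f_h\|_{L_{4/3}}\le B\big(\|Ah\|_2+[h]\big).\tag{S3}$$

**Definition 2.2.** *For $q\in[-1,1]^N$ put*
$$m=\|q\|_2^2,\qquad y=A^*Aq-q,\qquad H=\{j:\ |q_j|\ge1/2\ \text{ or }\ |q_j|+|y_j|>1\}.$$
*We call $q$ $B$-regular if the following hold.*

- **(R1)** *$\|Aq\|_2^2\le2m$ and $\|Aq\|_A\le\|Aq\|_2^2+Bm/\sqrt L$.*
- **(R2)** *$\|y|H\|_2^2\le Bm/L$.*
- **(R3)** *There is a set $\Lambda\supset H$ such that $|q_j|+|y_j|\le1-1/B$ for $j\notin\Lambda$, and $\|f_h\|_{L_4}\le B\|h\|_2$ for every $h$ supported on $\Lambda$.*

We use three standard inequalities. Here $\varepsilon$ is a vector of independent signs, $\pi$ is a uniformly random permutation, and $c$ is absolute.

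- Talagrand's inequality [22]: if $F$ is convex and $b$-Lipschitz, then $\mathbb P(F(\varepsilon)>\mathbb EF(\varepsilon)+s)\le2e^{-cs^2/b^2}$.
- A consequence of the Hanson–Wright inequality [22]: $\mathbb P(|\langle M\varepsilon,\varepsilon\rangle-\operatorname{tr}M|>s\|M\|_{HS})\le2e^{-cs}$ for $s\ge1$.
- Bernstein's inequality for permutations [2, Chapter 4]: the sum $Z=\sum_la_{l,\pi(l)}$ satisfies
$$\mathbb P(|Z-\mathbb EZ|>s)\le4\exp\Big(-\frac{cs^2}{N^{-1}\sum a_{l,l'}^2+s\max|a_{l,l'}|}\Big).$$

A matrix has RIP$(2k)$ if $\frac12\|z\|_2^2\le\|Az\|_2^2\le\frac32\|z\|_2^2$ for all $2k$-sparse $z$. We recall [13, Theorems 4.25 and 6.13].

**Theorem 2.3.** *If $A$ has RIP$(2k)$, then for every $k$-sparse $z$ and every $w$*
$$\|w-z\|_2\le Ck^{-1/2}(\|w\|_1-\|z\|_1)_++C\|A(w-z)\|_2.$$

The constants $C,c$ may change from line to line. They never depend on $N$, $d$, $k$ or $x$.

## 3 Instance optimality results

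We first give the deterministic part of the argument.

**Theorem 3.1.** *Suppose that $A$ satisfies SI$(B)$ and that $q$ is $B$-regular, with $d/(2L)\le m\le d/L$. Let $x=z+\theta q$, where $\theta\ge0$ and $q_j=\operatorname{sign}z_j$ whenever $z_j\ne0$. Then for $k\le cd/L$*
$$\|x-\Delta_1(Ax)\|_2\le C\sigma_k(x),$$
*where $C,c>0$ depend only on $B$.*

*Proof.* Let $\hat x$ be a minimiser, $h=\hat x-z$ and $\sigma=\sigma_k(x)$. Let $S$ index $k$ largest coordinates of $x$. The numbers $z_j$ and $\theta q_j$ never have opposite signs, so both are at most $|x_j|$ in modulus. Hence $\theta^2m\le k\theta^2+\sigma^2$. We may assume $k\le m/2$. Since $Ah=\theta Aq$, we get
$$\theta\sqrt m\le\sqrt2\,\sigma,\qquad\|Ah\|_2\le2\sigma.\tag{4}$$

By minimality,
$$\|\hat x\|_1\le\|z\|_1+\theta\|Aq\|_A.\tag{5}$$
The vector $z$ has at most $m$ nonzero coordinates, so $\|z|S^c\|_1\le\sqrt m\,\sigma$. The triangle inequality, (5), (R1) and (4) give
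$$\|h\|_1\le2\|h|S\|_1+2\|z|S^c\|_1+\theta\|Aq\|_A\le2\sqrt k\|h\|_2+C\sqrt m\,\sigma.$$
Thus $[h]\le CE$, where
$$E=\sigma+\sqrt{kL/d}\,\|h\|_2.$$

Consider first $h|\Lambda$. By (S3) and (R3),
$$\|h|\Lambda\|_2^2=\int f_hf_{h|\Lambda}\,dP\le\|f_h\|_{L_{4/3}}\|f_{h|\Lambda}\|_{L_4}\le CE\,\|h|\Lambda\|_2.$$
Now (S1) and (R3) give $\|A(h|\Lambda)\|_2\le CE$. Together with (4) this yields
$$\|h|\Lambda\|_2\le CE,\qquad\|A(h|\Lambda^c)\|_2\le CE.\tag{6}$$

To estimate $h|\Lambda^c$, put $D_j=|\hat x_j|-|z_j|-(q_j+y_j)h_j$. We have $\langle q+y,h\rangle=\langle Aq,Ah\rangle=\theta\|Aq\|_2^2$. So (5) and (R1) give
$$\sum_jD_j\le B\theta m/\sqrt L.$$
The vector $q$ is a subgradient of the $\ell_1$ norm at $z$, so $D_j\ge-|y_jh_j|$ for every $j$. If $j\notin H$, then $z_j=0$ and $D_j\ge(1-|q_j|-|y_j|)|h_j|\ge0$. If $j\notin\Lambda$, this lower bound is at least $|h_j|/B$. Therefore
$$B^{-1}\|h|\Lambda^c\|_1\le B\theta m/\sqrt L+\|y|H\|_2\,\|h|\Lambda\|_2\le C\sqrt{m/L}\;E.$$
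This says that $\sqrt L\,[h|\Lambda^c]\le CE$. By (S2) and (6), $\|h|\Lambda^c\|_2\le CE$.

We have shown that $\|h\|_2\le C\sigma+C\sqrt{kL/d}\,\|h\|_2$. For small $c$ the last term can be absorbed. Finally $\|\hat x-x\|_2\le\|h\|_2+\theta\sqrt m\le C\sigma$. $\square$

Sections 4 and 5 show that these hypotheses hold with high probability. This gives our main result.

**Theorem 3.2.** *Let $\Phi=A\Pi$ be the scrambled matrix. Let $0<\alpha<1/2$ for a real Fourier system, and $0<\alpha<1/4$ for a general basis bounded by $K$. There are $C,c>0$, depending only on $K$ and $\alpha$, such that the following holds whenever*
$$(\ln N)^{14}\le d\le N^\alpha,\qquad k\le cd/\ln N.$$

*a) For each $x\in\mathbb R^N$, with probability at least $1-CN^{-c}$,*
$$\|x-\Delta_1(\Phi x)\|_2\le C\sigma_k(x).$$

*b) Let $r$ be Gaussian white noise of any variance, independent of $\Phi$. For each $x\in\mathbb R^N$, with probability at least $1-CN^{-c}$,*
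$$\|x-\Delta_1(\Phi x+r)\|_2\le C\big(\sigma_k(x)+\|r\|_2\big).$$

*Proof.* We may assume that $N$ is large. Put
$$t^2=2\ln(NL^2/d),\qquad m=d/t^2.\tag{7}$$
Then $L\le t^2\le2L$.

Suppose first that $x$ has more than $m$ nonzero coordinates. By continuity there is $\theta>0$ such that the vector with coordinates $q^0_j=\operatorname{sign}(x_j)\min(1,|x_j|/\theta)$ has $\|q^0\|_2^2=m$. In the remaining case take $\theta=0$, put $q^0_j=\operatorname{sign}x_j$ on the support of $x$, and extend $q^0$ to a vector in $[-1,1]^N$ with $\|q^0\|_2^2=m$.

In both cases $z^0=x-\theta q^0$ satisfies $q^0_j=\operatorname{sign}z^0_j$ whenever $z_j^0\ne0$. By Propositions 4.2 and 5.1, with probability at least $1-CN^{-c}$ Theorem 3.1 applies to $\Pi x=\Pi z^0+\theta\Pi q^0$. Since $\Pi$ preserves both norms and $\sigma_k$, this proves a).

For b), let $r$ have covariance $(s^2/d)I$. Except with probability $d^2/N$, the points $\omega_i$ are distinct and $\Phi\Phi^*=(N/d)I$. Given such a $\Phi$, the noise has the law of $\Phi\xi$, where $\xi\in\mathbb R^N$ is an independent centred Gaussian vector with covariance $(s^2/N)I$. Condition on $\xi$ and apply a) to $x+\xi$. It remains to note that $\sigma_k(x+\xi)\le\sigma_k(x)+\|\xi\|_2$, and that $\|\xi\|_2\le2s\le4\|r\|_2$ except with probability $Ce^{-cd}$. $\square$

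When RIP of optimal order is available, random signs alone suffice. The matrix may then be deterministic and need not have the form (3).

**Theorem 3.3.** *Put $\lambda=\ln(eN/d)$. Let $A$ be a $d\times N$ matrix of rank $d$ with RIP$(2k)$, whose largest singular value is at most $K$ times the smallest. Suppose that $\lambda^6\le k$ and $d\le Kk\lambda$. Let $\Phi=AD$, where $D$ is diagonal with independent random signs. Then for each $x$ the estimate (1) holds with probability at least $1-Ce^{-ck}$. The constants depend only on $K$.*

*Proof.* Split the indices into blocks $S_0,S_1,\dots$ of size $k$ in order of decreasing $|x_j|$. Put $\sigma=\sigma_k(x)$ and $v=x|(S_0\cup S_1)^c$. By RIP and the Cauchy–Schwarz inequality,
$$\|A\operatorname{diag}(v)\|^2\le\tfrac32\sum_{i\ge2}\|x|S_i\|_\infty^2\le\frac{3\sigma^2}{2k}.$$
Proposition 4.3 gives $\mathbb E\|ADv\|_A\le C\sqrt k\,\sigma$. Also $\mathbb E\|ADv\|_2\le2\sigma$.

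These two norms are convex functions of the signs, with Lipschitz constants at most $\sigma$ and $2\sigma/\sqrt k$. Apply Talagrand's inequality and add the block $S_1$. With the stated probability,
$$\|AD(x|S_0^c)\|_A\le C\sqrt k\,\sigma,\qquad\|AD(x|S_0^c)\|_2\le C\sigma.$$
The first bound shows that every minimiser $\hat x$ has $\|\hat x\|_1\le\|x|S_0\|_1+C\sqrt k\,\sigma$. Theorem 2.3 with $w=D\hat x$ and $z=D(x|S_0)$ finishes the proof. $\square$

## 4 The quotient property in a random direction

The linear lifting $(d/N)A^*r$ behind (2) spreads its mass over all columns. We keep only the columns that are unusually well correlated with $r$, and rescale. This changes the image very little and saves a factor close to $\sqrt{2\ln(N/d)}$ in the $\ell_1$ norm. The next lemma supplies the cut-off. Its proof uses Lindeberg's replacement method.

**Lemma 4.1.** *For each $\tau\ge1$ there is a function $\eta:\mathbb R\to\mathbb R$ with the following property. Put $\zeta(u)=\eta(u)-u$. Let $Y=\sum a_l\xi_l$ and $Y'=\sum a'_l\xi_l$, where $a,a'$ are unit vectors, and let $\rho=\langle a,a'\rangle$. Assume that either the $\xi_l$ are independent standard Gaussians and $\gamma=0$, or they are independent signs and $\gamma=\max(\|a\|_\infty,\|a'\|_\infty)\le1/\tau$. Then, with $C$ absolute,*
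$$\mathbb E|\eta(Y)|\le\tau^{-1}+C\tau^4\gamma^2,\qquad\mathbb E\zeta(Y)^2\le Ce^{\tau^2/2},\tag{8}$$
$$|\mathbb E\zeta(Y)\zeta(Y')|\le C\big(\tau^6|\rho|^3+\tau^4\gamma^2\big)\quad\text{if }|\rho|\le\tau^{-2}.\tag{9}$$

*Proof.* Fix a smooth nondecreasing function $\phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let
$$\eta(u)=b\operatorname{sign}(u)\,\phi\big(\tau(|u|-\tau)\big),$$
where $b$ is chosen so that $\mathbb Eg\eta(g)=1$ for a standard Gaussian $g$. Integrating over $|g|\ge\tau+1/\tau$ shows that $b\le Ce^{\tau^2/2}$.

Since $\eta$ vanishes on $[-\tau,\tau]$, we have $\mathbb E|\eta(g)|\le1/\tau$. The second bound in (8) follows from $\mathbb P(|Y|\ge\tau)\le2e^{-\tau^2/2}$.

Put $\psi(u)=e^{-\tau^2/2}\cosh\tau u+\cosh u$. For $0\le p\le4$, the $p$-th derivatives of $\zeta$ and of $|\eta|$ are bounded by $C\tau^p\psi$. Also $\psi(u+v)\le e^{\tau|v|}\psi(u)$.

Let $W,W'$ be defined like $Y,Y'$, but with each $\xi_l$ allowed to be a sign, a Gaussian or zero. If $|s|,|s'|\le\tau$ and $|\rho|\le\tau^{-2}$, then
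$$\mathbb Ee^{sW+s'W'}\le e^{\|sa+s'a'\|_2^2/2}\le e^{1+(s^2+s'^2)/2}.$$
Hence $\mathbb E\psi(W)\psi(W')\le C$. Likewise $\mathbb E\psi(W)\le C$, with no condition on $\rho$.

In the Gaussian case put $R(\rho)=\mathbb E\zeta(Y)\zeta(Y')$. Gaussian integration by parts gives $R^{(p)}(\rho)=\mathbb E\zeta^{(p)}(Y)\zeta^{(p)}(Y')$. The function $\zeta$ is odd and $\mathbb E\zeta'(g)=0$, so $R(0)=R'(0)=R''(0)=0$. Since $|R'''|\le C\tau^6$ on $[-\tau^{-2},\tau^{-2}]$, we get (9).

For signs, replace the $\xi_l$ by Gaussians one at a time. The first three moments agree. By Taylor's formula the $l$-th replacement changes $\mathbb E\zeta(Y)\zeta(Y')$ by at most
$$C\tau^4(|a_l|+|a_l'|)^4\big(e^2+\mathbb Eg^4e^{2|g|}\big)\,\mathbb E\psi(W)\psi(W'),$$
where $W,W'$ are the mixed sums without the $l$-th term. These errors add up to at most $C\tau^4\gamma^2$. The same argument applies to $\mathbb E|\eta(Y)|$. $\square$

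**Proposition 4.2.** *Let the basis, $\alpha$ and $d$ be as in Theorem 3.2, and let $t,m$ be given by (7). Fix $q^0\in[-1,1]^N$ with $\|q^0\|_2^2=m$. With probability at least $1-CN^{-c}$ the vector $q=\Pi q^0$ is $B$-regular. Here $B,C,c$ depend only on $K$ and $\alpha$.*

*Proof.* Assume that $N$ is large. We can write $q_j=\varepsilon_jb_{\pi(j)}$, where $b_j=|q_j^0|$ and the signs $\varepsilon$ and the permutation $\pi$ are independent. We expose first the rows, then $\pi$, and then $\varepsilon$.

*The rows.* Put $\Gamma=A^*A-I$, so that $y=\Gamma q$. By Hoeffding's inequality and the bound $d^2/N$ for a repeated point, with probability at least $1-CN^{-c}$ we have
$$AA^*=(N/d)I,\qquad\max_{i,j}|\Gamma_{ij}|\le\mu:=C\sqrt{L/d}.$$
Fix such an $A$. Then
$$\Gamma^2=(N/d-2)(I+\Gamma)+I,\qquad Aq=\kappa Ay\quad\text{with }\kappa=\frac d{N-d}.\tag{10}$$

*The permutation.* Given $\pi$, the covariance matrix of $y$ has entries
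$$G_{ij}=\sum_l\Gamma_{il}\Gamma_{jl}b_{\pi(l)}^2.$$
By (10), the mean of $G_{ij}$ over $\pi$ is $(m/N)(\Gamma^2)_{ij}=t^{-2}(\delta_{ij}+O(\mu))$. In Bernstein's inequality the entries are at most $\mu^2$ and the variance term is at most $\mu^4m$. So, except with probability $C/N$, all the $G_{ij}$ are within $C\mu^2(\sqrt{mL}+L)$ of their means. Then
$$|t^2G_{ij}-\delta_{ij}|\le CL^2/\sqrt d\quad\text{for all }i,j.\tag{11}$$
Call such a permutation good. For (R1) and (R2) we fix a good $\pi$.

*Proof of (R1).* Let $s_j=\sqrt{G_{jj}}$ and $Y_j=y_j/s_j$. Apply Lemma 4.1 with
$$\tau^2=2\ln\frac N{dL^2},\qquad\gamma\le\frac{CL}{\sqrt d},\qquad|\rho|\le\frac{CL^2}{\sqrt d}\ \text{ for distinct indices}.$$
Put $w_j=\kappa s_j\eta(Y_j)$. Since $t^2-\tau^2=8\ln L$, (8) and (11) give
$$\mathbb E\|w\|_1\le\frac d{t\tau}\Big(1+\frac CL\Big)\le m\Big(1+\frac{C\ln L}L\Big).$$
By (10), $Aw-Aq=\kappa\sum_js_j\zeta(Y_j)A_j$. Separating the diagonal terms and using $d\ge L^{14}$, we get
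$$\mathbb E\|Aw-Aq\|_2^2\le Cm\Big(\frac dNe^{\tau^2/2}+d\mu\Big(\frac{L^9}{d^{3/2}}+\frac{L^4}d\Big)\Big)\le\frac{Cm}{L^2}.$$
Lift this remainder by (2). As $\sqrt d=t\sqrt m$, we obtain
$$\mathbb E\|Aq\|_A\le m\big(1+C/\sqrt L\big).$$

As a function of $\varepsilon$, the norm $\|Aq\|_A$ is convex and $\sqrt m$-Lipschitz. It therefore exceeds its mean by $m/\sqrt L$ with probability at most $2e^{-cm/L}\le1/N$.

Finally, $\|Aq\|_2^2-m=\langle\Gamma q,q\rangle$ is a quadratic form in $\varepsilon$. Its trace and its Hilbert–Schmidt norm are at most $\mu m$ in modulus. Hence its modulus is at most $CL\mu m\le m/L$, except with probability $1/N$. This proves (R1).

*Proof of (R2).* Let $\ell=\lceil L\rceil$ and $|J|\le\ell$. By (11), for all real $a_j$,
$$\mathbb E\exp\Big(t\sum_{j\in J}a_jy_j\Big)\le\exp\Big(\frac{1+1/L}2\sum_{j\in J}a_j^2\Big).\tag{12}$$
Let $0\le u_j\le1$. Taking $a_j=\pm tu_j$ and summing over the choices of signs gives
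$$\mathbb P\big(|y_j|\ge u_j\text{ for all }j\in J\big)\le\prod_{j\in J}6e^{-t^2u_j^2/2}.\tag{13}$$
By (12) we also have $\|y\|_\infty\le3$, except with probability $1/N$.

The set $H_0=\{j:|q_j|\ge1/2\}$ has at most $4m$ elements. Split it into at most $4m/\ell+1$ sets $J$ of size at most $\ell$. Averaging (12) over independent centred Gaussians $a_j$ of variance $1/2$ gives $\mathbb E\exp(t^2\|y|J\|_2^2/4)\le2^\ell$. So $\|y|J\|_2^2\le C$ for all these sets, except with probability $1/N$. On this event $\|y|H_0\|_2^2\le Cm/L$.

It remains to bound $n=|H\setminus H_0|$. For $j\notin H_0$ put $p_j=6e^{-t^2(1-|q_j|)^2/2}$. At most $mt^4$ indices have $|q_j|>t^{-2}$. Therefore
$$\sum_{j\notin H_0}p_j\le6eNe^{-t^2/2}+6mt^4e^{-t^2/8}\le T:=20d/L^2.$$
By (13), $\mathbb E\,n(n-1)\cdots(n-\ell+1)\le T^\ell$. Since $T\ge\ell$, it follows that $\mathbb P(n\ge4T)\le3^{-\ell}\le1/N$. Together with $\|y\|_\infty\le3$ and $T\le40m/L$, this proves (R2).

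*Proof of (R3).* Choose $0<\beta<1/2$ so small that $a=(1-\alpha)(1-2\beta)^2$ exceeds $1/2$ in the Fourier case and $3/4$ in the general case. Put
$$\Lambda=\{j:\ |q_j|\ge\beta\}\cup\{j:\ |y_j|\ge1-2\beta\}.$$
Off $\Lambda$ we have $|q_j|+|y_j|\le1-\beta$, and $H\subset\Lambda$.

The first set in the union depends only on $\pi$. It is a uniformly random set of size at most $m/\beta^2$. The second is controlled by (13) once a good $\pi$ is fixed. Thus for each fixed $J$ with $|J|\le\ell$,
$$\mathbb P(\pi\text{ is good and }J\subset\Lambda)\le(CN^{-a})^{|J|}.\tag{14}$$
We deduce the $L_4$ estimate by elementary arguments from the theory of $\Lambda(p)$ sets, see [21, 4].

In the Fourier case, index the basis by the dual group. For a given element $s$, the unordered pairs $\{i,j\}$ with $i\ne j$ and $i+j=s$ are disjoint. Let $M=\lceil2/(2a-1)\rceil$. By (14), the probability that $\pi$ is good and $\Lambda$ contains $M$ such pairs for some $s$ is at most $N(CN^{1-2a})^M\le C/N$. If there is no such $s$, then for $h$ supported on $\Lambda$ and $F=\sum h_j\chi_j$, Parseval's identity and the Cauchy–Schwarz inequality give
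$$\|F^2\|_{L_2}\le\|h\|_2^2+\Big\|\sum_{i\ne j}h_ih_j\chi_{i+j}\Big\|_{L_2}\le\big(1+\sqrt{2M}\big)\|h\|_2^2.$$
Since $|f_h|\le\sqrt2|F|$, (R3) follows.

In the general case, expand
$$\|f_h\|_{L_4}^4=\sum h_{j_1}h_{j_2}h_{j_3}h_{j_4}\,I(j_1,\dots,j_4),\qquad I=\int\varphi_{j_1}\varphi_{j_2}\varphi_{j_3}\varphi_{j_4}\,dP.$$
The quadruples in which every index is repeated contribute at most $3K^4\|h\|_2^4$. Every other quadruple has an index that occurs exactly once. Bessel's inequality in that index shows that the sum of $I^2$ over such quadruples with $p$ distinct indices is at most $CK^6N^{p-1}$.

Let $Z$ be the sum of $I^2$ over all such quadruples lying in $\Lambda^4$. By (14), $\mathbb E[Z;\ \pi\text{ good}]\le CN^{3-4a}$. So $Z\le1$ except with probability $CN^{-c}$. By the Cauchy–Schwarz inequality these quadruples then contribute at most $\|h\|_2^4$. This proves (R3). $\square$

For Theorem 3.3 the sharp constant is not needed, so we can pass directly to Gaussian variables.

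**Proposition 4.3.** *Let $A$ be as in Theorem 3.3. If $\|v\|_2\le1$ and $\|A\operatorname{diag}(v)\|^2\le2/k$, then $\mathbb E\|ADv\|_A\le C\sqrt k$.*

*Proof.* The trace of $AA^*$ lies between $N/2$ and $3N/2$, so all singular values of $A$ are comparable to $\sqrt{N/d}$. Replace $A$ by $\sqrt{N/d}\,(AA^*)^{-1/2}A$. This leaves $\|ADv\|_A$ unchanged and changes each $\|Az\|_2$ by a bounded factor. Now $AA^*=(N/d)I$.

Let $g$ be a centred Gaussian vector with covariance
$$\Sigma=A\operatorname{diag}(v)^2A^*+I/d.$$
Then $\operatorname{tr}\Sigma\le C$ and $I/d\preceq\Sigma\preceq(C\lambda/d)I$. By Jensen's inequality, $\mathbb E\|ADv\|_A\le\sqrt{\pi/2}\,\mathbb E\|g\|_A$. It suffices to show that $\mathbb E\|g\|_A\le C\sqrt{d/\lambda}$. For bounded $\lambda$ this follows from (2), so let $\lambda$ be large.

Put $s_j^2=\langle\Sigma A_j,A_j\rangle$, which lies between $c/d$ and $C\lambda/d$, and put $Y_j=\langle g,A_j\rangle/s_j$. Take $\tau^2=\lambda$ and $w_j=(d/N)s_j\eta(Y_j)$. Since $\sum s_j^2=(N/d)\operatorname{tr}\Sigma$, (8) gives $\mathbb E\|w\|_1\le C\sqrt{d/\lambda}$. Moreover,
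$$\mathbb E\|Aw-g\|_2^2=\frac{d^2}{N^2}\sum_{i,j}\langle A_i,A_j\rangle s_is_j\,\mathbb E\zeta(Y_i)\zeta(Y_j).$$

Fix $i$. By the upper RIP bound of order $\lceil\lambda^6\rceil\le k$, all but at most $\lambda^6$ indices $j$ satisfy
$$|\langle\Sigma A_i,A_j\rangle|\le C\lambda^{-3}\|\Sigma A_i\|_2\le C\lambda^{-3}\|\Sigma\|^{1/2}s_i.$$
For these $j$ the correlation of $Y_i$ and $Y_j$ is at most $C\lambda^{-5/2}$ in modulus. By (9), such pairs contribute at most
$$C\lambda^{-2}\frac{d^2}{N^2}\|A^*A\|_{HS}\|A^*\Sigma A\|_{HS}=C\lambda^{-2}\sqrt d\,\|\Sigma\|_{HS}\le C\lambda^{-3/2}.$$
By (8), the remaining pairs contribute at most $C(d/N)\lambda^7e^{\lambda/2}\le C/\lambda$. Lifting $g-Aw$ by (2) completes the proof. $\square$

## 5 Sampling inequalities

We treat the level sets of $f_h$ separately, as in [15], and approximate $f_h$ by multiplicative weights [1]. The comparison with the sample combines sample compression [18] with a change of measure, as in [19]. An entropy descent was recently applied to RIP in [6]. Inequality (S2) is an estimate of that type, and we claim no novelty for it. What matters here is that (S1) and (S3) hold with no extra logarithm.

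**Proposition 5.1.** *Let $4L\le d\le N$. With probability at least $1-C/N$ the matrix (3) satisfies SI$(B)$, where $B$ and $C$ depend only on $K$.*

*Proof.* Assume that $N$ is large. Put $R=\sqrt{d/L}$ and $M=KR$. The powers of two in $[2,M]$ will be called *heights*, and $u,v$ always denote heights. Let $P_d$ be the empirical measure of $\omega_1,\dots,\omega_d$.

If $[h]\le1$, then $f=f_h$ is the mean of the $2N$ functions $F=\pm R\varphi_j$ under some probability vector $p$. These functions are bounded by $M$.

*Records.* Start with the uniform probability vector $p'$ on these functions, and let $f'$ denote the mean under the current $p'$. A *move at height $v$* is given by a point $\omega$ and a sign $\epsilon$. It multiplies the weight of each $F$ by $\exp(\epsilon vF(\omega)/M^2)$ and renormalises.

The point is specified by a *name*, which is either an element of $\Omega$ or a label $i\le d$ standing for $\omega_i$. Let $\nu$ be the probability on names that gives mass $1/2$ uniformly to each kind. A *$u$-record* is a finite list of names and signs for each height $v\ge u$. The lists are executed from the largest height down.

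Define a reference law $\mathbb P_0$ on $u$-records as follows. At each height, toss a fair coin repeatedly to decide whether to stop. Each time we continue, draw a name from $\nu$ and a fair sign. This law does not depend on the sample.

Fix a $u$-record with $n$ moves, and let $f'$ be the function it produces. Put $a=P(|f'|>2u)$ and $\hat a=P_d(|f'|>2u)$. The function $f'$ depends on at most $n$ sample points. Conditioning on them and using the binomial moment generating function, we see that
$$Z_1=(d\hat a-n)\ln u-dua,\qquad Z_2=\tfrac12(da-n)-d\hat a$$
satisfy $\mathbb Ee^{Z_i}\le1$, the expectation being over the sample. By Fubini's theorem and Markov's inequality, with probability at least $1-C/N$ the sample satisfies
$$\mathbb E_0e^{Z_i}\le N^2\quad\text{for }i=1,2\text{ and all heights }u.\tag{15}$$
Fix such a sample.

*Approximating a given $f$.* Go through the heights from the largest down. At height $v$, as long as $\nu(|f-f'|>v)>v^{-4}$, draw a name from $\nu$ conditioned on this set and make the move with the sign of $f-f'$ at that point.

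By Hoeffding's lemma, each such move lowers the relative entropy of $p$ with respect to $p'$ by at least
$$\frac{v^2}{M^2}-\frac{v^2}{2M^2}=\frac{v^2}{2M^2}.$$
The initial relative entropy is at most $\ln2N$. So the procedure stops, and the numbers $n_v$ of moves at height $v$ always satisfy
$$\sum_vv^2n_v\le2M^2\ln2N\le4K^2d.\tag{16}$$

Let $\mathbb P_f$ be the law of this procedure. Each $u$-record that it produces has likelihood ratio
$$\frac{\mathbb P_f}{\mathbb P_0}\le M\prod_{v\ge u}(4v^4)^{n_v}\le\exp\Big(L+6\sum_{v\ge u}n_v\ln v\Big).$$
Hence (15) and Jensen's inequality give
$$\mathbb E_fZ_i\le6d\beta_u,\qquad\text{where }\ \beta_u=\frac1d\Big(L+\sum_{v\ge u}\mathbb E_fn_v\,\ln v\Big).\tag{17}$$

When height $u$ is completed, the set $\{|f-f'|>u\}$ has measure at most $2u^{-4}$ for both $P$ and $P_d$. Therefore
$$P(|f|>3u)-2u^{-4}\le a\le P(|f|>u)+2u^{-4},$$
and the same holds for $\hat a$ and $P_d$. Also $\mathbb E_fn\le d\beta_u/\ln u$. Substituting in (17), we obtain
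$$P_d(|f|>3u)\le C\Big(uP(|f|>u)+u^{-3}+\frac{\beta_u}{\ln u}\Big),\tag{18}$$
$$P(|f|>3u)\le C\big(P_d(|f|>u)+u^{-4}+\beta_u\big).\tag{19}$$

*Summation.* We have $\sum_{u\le v}u^2/\ln u\le Cv^2/\ln v$ and $M^2L/d=K^2$. So (16) gives the first of the following bounds, and the other two follow from it:
$$\sum_u\frac{u^2\beta_u}{\ln u}\le C,\qquad\sum_uu^2\beta_u\le CL,\qquad\sum_uu^{4/3}\beta_u\le C.$$
Multiply (18) by $u^2$, multiply (19) by $u^2$ and by $u^{4/3}$, and sum over the heights. Recall that $|f|\le M$ and $\int f^2dP_d=\|Ah\|_2^2$. For all $h$ with $[h]\le1$ we get
$$\|Ah\|_2^2\le C\big(1+\|f_h\|_{L_3}^3\big),\qquad\|h\|_2^2\le C\big(L+\|Ah\|_2^2\big),\qquad\|f_h\|_{L_{4/3}}\le C\big(1+\|Ah\|_2\big).$$
To obtain (S1), scale $h$ so that $\|f_h\|_{L_4}+[h]=1$. To obtain (S2) and (S3), scale it so that $[h]=1$. $\square$

We close with the limits of Theorem 3.2. Its failure probability is a negative power of $N$, whereas the Gaussian theorem of [23] gives $e^{-cd}$. Part b) treats white noise rather than arbitrary noise. The essential use of $d\le N^\alpha$ is the $L_4$ estimate in (R3), which no set of much more than $\sqrt N$ characters can satisfy. Reaching every $\alpha<1$ by this method would require an $L_p$ estimate on $\Lambda$ for some $2<p<4$. Bourgain's theorem [4] gives such estimates for independently selected frequencies, and we do not know how to prove one for the dependent set $\Lambda$ that arises here.
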